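# ν-Arc Does Not Always Maximize the Soft Margin: Counterexamples, and Sharp Bounds for Vanishing Steps

Claude

*Autonomous unpublished manuscript*

Abstract— **The ν-Arc algorithm approaches the soft margin and one-class linear programs by passing slack-corrected margins to Arc-GV. Rätsch, Mika, Schölkopf and Müller left open whether it always converges to an optimal solution. We show that it does not, for every sample size $N$ and every $\nu\in(1/N,1)$, even with an exact base learner and whatever the step sizes. Retuning $\nu$ does not remove the failure. For $1<\nu N<N-2$ we construct four real-valued hypotheses on which the output of ν-Arc ends up below the optimal output on every training pattern. This holds for line search, for the closed-form Arc-GV step, and for all steps in $[0,1]$ with divergent sum. With $N=100$, $\nu=0.1$ and an unconstrained offset, the optimum can be $0.8$ on all patterns while ν-Arc becomes negative on all of them. For vanishing steps with divergent sum we prove matching guarantees, which determine the worst-case soft margin and offset exactly.**

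Keywords—**Boosting, ν-Arc, soft margin, one-class classification, lower bounds**

## I. INTRODUCTION

Soft margin boosting looks for a convex combination of base hypotheses that is large on most training patterns, and a parameter $\nu$ limits the fraction of exceptions. One of the first algorithms for this linear program (LP) was ν-Arc [1], [2]. It absorbs the slack variables into the margins and then runs Breiman's hard margin algorithm Arc-GV [3].

Rätsch, Mika, Schölkopf and Müller [4] met the same LP when they translated the one-class SVM [5] into a boosting-like algorithm. Their first proposal for solving it is one-class ν-Arc. They point out that its convergence to the optimum is an open question [4, Section IV-A], and this is one of their reasons for developing a barrier method. Other provably convergent methods are available [6], [7], [8], [9], but we know of no work that settles the question for ν-Arc itself.

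We answer it in the negative and measure the loss. Two hypotheses suffice for a counterexample. That example is short, but it leaves room for two objections. It has many tied patterns, and its output does solve the LP for a different value of $\nu$. We meet the first objection with an open set of counterexamples. We meet the second with our main construction, in which the output of ν-Arc is worse than the optimum on *every* pattern and so solves the LP for no value of $\nu$. For vanishing steps with divergent sum, both constructions attain the exact worst case. For such steps we also show that on almost every instance with $J$ hypotheses the soft margin loss is at most $2J/(\nu N)$.

The closest earlier results concern other algorithms. Rudin, Daubechies and Schapire [10] showed that AdaBoost with an exact base learner can miss the maximum hard margin. AdaBoost still attains at least half of that margin by a bound of Rätsch and Warmuth [11], and [12] shows that their bound is tight when the base learner may return suboptimal hypotheses. Our results have the same form, a guarantee and a matching example, but our examples use an exact base learner and can lose the whole margin. The lower bound for column generation in [7] concerns the speed of a convergent method. Clipped exponential weights also occur in MadaBoost [13] and SmoothBoost [14], where the clipping level is not an order statistic. The idea that a weighting rule can fail because it is not a gradient appears in the work of Hart and Mas-Colell on approachability [15].

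Section II specifies the algorithm. Section III proves the guarantees and Section IV gives the matching constructions. Section V evaluates the bounds and treats some variants, and Section VI concludes.

## II. SOFT MARGINS AND ν-ARC

We identify a hypothesis with its vector of outputs on the $N$ training patterns. An *instance* is a finite set $\mathcal H\subset[-1,1]^N$. In two-class problems each output is first multiplied by its label, so our results apply to both settings. We write $f_{(1)}\le\dots\le f_{(N)}$ for the sorted entries of $f$, and we identify a number with the corresponding constant vector. Appendix I lists the notation.

### A. The Linear Program

The *soft margin* of $f\in\mathbb R^N$ is
$$\tilde\rho(f)=\max_{\rho\in\mathbb R}\Big[\rho-\frac1{\nu N}\sum_{n=1}^N(\rho-f_n)_+\Big].\tag{1}$$
The one-class LP [4, Eq. (11)] maximizes $\tilde\rho$ over the convex hull of $\mathcal H$. We call its value $\tilde\rho^*$.

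Fix an integer $k\le N$ with $k-1\le\nu N\le k$. The *offset* $\rho(f)=f_{(k)}$ attains the maximum in (1). If $\nu N$ is an integer, the two choices of $k$ give the smallest and the largest maximizer, and we allow either. For $k=1$ there are no slacks and ν-Arc is Arc-GV, so **we assume $k\ge2$ throughout**. We have
$$\tilde\rho(f)=\frac{\mu}{k-1}\sum_{i<k}f_{(i)}+(1-\mu)f_{(k)},\qquad \mu=\frac{k-1}{\nu N}\in\Big[\frac{k-1}{k},1\Big].\tag{2}$$

Let $\mathbf d$ be a probability vector with entries at most $1/(\nu N)$. Averaging the inequalities $f_n\ge\rho-(\rho-f_n)_+$ gives weak duality:
$$\tilde\rho(f)\le\langle\mathbf d,f\rangle .\tag{3}$$

### B. The Algorithm

Starting from $F^0=0$, iteration $t$ selects $h^t\in\mathcal H$ and a step $\alpha_t$, and sets
$$F^t=F^{t-1}+\alpha_th^t,\qquad s_t=\alpha_1+\dots+\alpha_t,\qquad f^t=F^t/s_t .$$

Arc-GV weights pattern $n$ in proportion to $e^{-F_n}$. In ν-Arc, $F_n$ is replaced by
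$$\tilde F_n=F_n+\xi_n-\frac1{\nu N}\sum_i\xi_i,\qquad \xi_n=(F_{(k)}-F_n)_+$$
(cf. [4, Eq. (12)]). The pattern weights are therefore
$$d_n(F)=\frac{e^{-(F_n-F_{(k)})_+}}{Z(F)},\qquad Z(F)=\sum_{n}e^{-(F_n-F_{(k)})_+}\in[k,N].\tag{4}$$

The base learner is *exact*: $h^t$ maximizes the *edge* $\langle\mathbf d(F^{t-1}),h\rangle$ over $\mathcal H$, with ties broken arbitrarily. Since $d_n\le1/k\le1/(\nu N)$, inequality (3) shows that the edge $\gamma_t$ of $h^t$ satisfies
$$\gamma_t\ge\tilde\rho^*.\tag{5}$$

Unless stated otherwise, steps lie in $[0,1]$ as in Arc-GV, and $\alpha_1\in(0,1]$ is arbitrary. We consider three rules for $t\ge2$.

**(L)** *Line search.* The step minimizes the Arc-GV error function $\sum_n\exp\big(s_t\tilde\rho(f^{t-1})-\tilde F^t_n\big)$. Since $\sum_ne^{-\tilde F_n}=Z(F)e^{-\tilde\rho(F)}$, it equivalently maximizes
$$\Lambda(\alpha)=\tilde\rho(F^{t-1}+\alpha h^t)-\ln Z(F^{t-1}+\alpha h^t)-\alpha\,\tilde\rho(f^{t-1}).\tag{6}$$

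**(C)** *Closed form.* $\alpha_t=\min\{1,\ \operatorname{artanh}\gamma_t-\operatorname{artanh}\tilde\rho(f^{t-1})\}$.

**(V)** *Vanishing steps.* Any steps with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

### C. Where the Loss Comes From

The following identity motivates our constructions but is not needed in the proofs. Let $\Xi=\sum_n\xi_n$ be the total slack. Along a piecewise linear path, (4) gives
$$\langle\mathbf d(F),\dot F\rangle=\frac{d}{ds}\big(F_{(k)}-\ln Z\big)-\frac{\dot\Xi}{Z}.\tag{7}$$
If the weights were instead clipped at the level where $Z=\nu N$, the corresponding right-hand side would be the derivative of a lower bound on the soft margin. Large edges would then force progress, as they do for the capped weights of [8].

In ν-Arc, $Z$ varies between $k$ and $N$. Slack can be created while $Z\approx N$, which costs little edge, and removed while $Z\approx k$, which earns much edge. A run that repeats this loop sees large edges without making corresponding progress.

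## III. WHAT ν-ARC GUARANTEES

The loss depends on how many patterns can be tied. For $1\le m\le N-k$, call an instance *$m$-regular* if no convex combination of its hypotheses takes a common value on $m+1$ patterns. By convention every instance is $(N-k+1)$-regular.

For $1\le m\le N-k+1$ and $\gamma\in(-1,1)$, put
$$\kappa_0=\frac{k-1}{k-1+m},\qquad\kappa_1=\frac{k-1}{k},$$
$$p=\min\Big\{\frac{1+\gamma}{1-\kappa_0},\frac{1-\gamma}{\kappa_0}\Big\},\qquad q=\min\Big\{\frac{1+\gamma}{\kappa_1},\frac{1-\gamma}{1-\kappa_1}\Big\}.$$
Then $p,q\in(0,2]$. Our bounds for the soft margin and the offset are
$$S_m(\gamma)=\gamma-(\mu-\kappa_0)\,p,\qquad R_m(\gamma)=\gamma-(\kappa_1-\kappa_0)\frac{pq}{p+q}.\tag{8}$$
In the unrestricted case $m=N-k+1$, where $\kappa_0=(k-1)/N$, we write $S(\gamma)$ and $R(\gamma)$.

*Lemma 1:* Let $a,b\in[-1,1]$, $\kappa\in[\kappa_0,\kappa_1]$ and $\lambda\ge0$ satisfy $\kappa a+(1-\kappa)b\ge\gamma-\lambda$. Then for every $\theta\in[0,1]$,
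$$\theta a+(1-\theta)b\ge B(\theta)-N\lambda,\qquad B(\theta):=\gamma-\max\{(\theta-\kappa_0)p,\ (\kappa_1-\theta)q\}.$$

The proof is in Appendix II.

*Theorem 2:* On an $m$-regular instance with $\tilde\rho^*\ge\gamma$, ν-Arc with rule (V) satisfies
$$\liminf_t\tilde\rho(f^t)\ge S_m(\gamma),\qquad\liminf_t\rho(f^t)\ge R_m(\gamma).$$

*Proof:* We use one potential for the $k-1$ lowest patterns and another for the rest:
$$A(F)=\frac1{k-1}\sum_{i<k}F_{(i)},\qquad G(F)=-\ln\Big(\frac1{N-k+1}\sum_{i\ge k}e^{-F_{(i)}}\Big).$$
Both are continuous and vanish at $0$. Moreover $A\le F_{(k)}$ and $G\le F_{(k)}+\ln N$.

Interpolate the run by $F(s)=F^{t-1}+(s-s_{t-1})h^t$ for $s\in[s_{t-1},s_t]$. Each step splits into finitely many intervals on which one permutation sorts $F(s)$. On such an interval, $A'$ is the mean of $h^t$ over the $k-1$ lowest patterns, and $G'$ is its $\mathbf d$-weighted mean over the others. Hence $A',G'\in[-1,1]$ and
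$$\langle\mathbf d(F(s)),h^t\rangle=\kappa A'+(1-\kappa)G',\qquad\kappa=\frac{k-1}{Z(F(s))}\le\kappa_1.\tag{9}$$

The derivative of the left-hand side is minus the covariance under $\mathbf d$ of $h^t_n$ and the slope of $\max\{F_n,F_{(k)}\}$. Both lie in $[-1,1]$, so this derivative is at least $-1$. By (5) and continuity of $\mathbf d$, the quantity (9) is at least $\gamma-\alpha_t$ throughout step $t$.

Next we bound $\kappa$ from below. If $m=N-k+1$, then $\kappa\ge\kappa_0$. Otherwise regularity and compactness give $c>0$ with $f_{(k+m)}-f_{(k)}\ge c$ on the convex hull of $\mathcal H$. Then $Z\le k-1+m+Ne^{-cs}$, so $\kappa\ge\kappa_0-Ne^{-cs}$. In both cases, replacing $\kappa$ by $\max\{\kappa,\kappa_0\}$ changes (9) by $o(1)$ as $s\to\infty$.

Lemma 1 now gives $\theta A'+(1-\theta)G'\ge B(\theta)-o(1)$. Integrating and dividing by $s_t\to\infty$, we obtain
$$\liminf_t\big[\theta A(f^t)+(1-\theta)f^t_{(k)}\big]\ge B(\theta).$$
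For $\theta=\mu\ge\kappa_1$ the bracket is $\tilde\rho(f^t)$ by (2), and $B(\mu)=S_m(\gamma)$. For $\theta=(p\kappa_0+q\kappa_1)/(p+q)$ we have $B(\theta)=R_m(\gamma)$, and the bracket is at most $f^t_{(k)}$. ■

Suppose a convex combination of $J$ hypotheses ties $J+1$ patterns. Then a $J\times J$ matrix of output differences is singular. So Lebesgue-almost every instance with $J$ hypotheses is $\min\{J,N-k+1\}$-regular. Since $\gamma-S_m(\gamma)\le2(1-\kappa_0)\le2m/(\nu N)$, rule (V) asymptotically loses at most $2J/(\nu N)$ in soft margin on these instances.

## IV. COUNTEREXAMPLES

### A. The Soft Margin

For $\nu\in(1/N,1)$ we have $k\ge2$ and $S(\gamma)<\gamma$. Part (i) of the next theorem therefore answers the question of [4] for all such $\nu$.

*Theorem 3:* Let $\gamma\in(-1,1)$ and $\varepsilon>0$.

(i) There is an instance with two hypotheses and $\tilde\rho^*\ge\gamma$ on which $\tilde\rho(f^t)\le S(\gamma)+\varepsilon$ for all $t$. The steps may be any nonnegative numbers with $\alpha_1>0$.

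(ii) For $1\le m\le N-k+1$ there is a nonempty open set of $m$-regular instances with $m+1$ hypotheses and $\tilde\rho^*\ge\gamma$ on which $\tilde\rho(f^t)\le S_m(\gamma)+\varepsilon$ for all $t$ and all steps in $[0,1]$.

*Proof:* In part (i) take $m=N-k+1$. The pair $(a,b)=(\gamma-(1-\kappa_0)p,\ \gamma+\kappa_0p)$ lies in $[-1,1]^2$. It satisfies $\kappa_0a+(1-\kappa_0)b=\gamma$ and $\mu a+(1-\mu)b=S_m(\gamma)$. Decrease $p$ slightly and then add a small constant to both entries. This gives $-1<a<b<1$ and a number $\gamma'$ with
$$\gamma<\gamma'<\kappa_0a+(1-\kappa_0)b,\qquad\mu a+(1-\mu)b<S_m(\gamma)+\varepsilon/2 .$$
Let $O$ consist of the first $k-1$ patterns, and let $h_0$ be the constant $\gamma'$.

(i) Let $h$ equal $a$ on $O$ and $b$ elsewhere, and take $\mathcal H=\{h_0,h\}$. At any nonnegative multiple of $h$, the weights (4) are uniform and $h$ has the larger edge. Hence $f^t=h$ for all $t$.

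(ii) The idea is to let the base learner maintain the ties. Let $M$ consist of the next $m$ patterns and $T$ of the remaining ones. For small $\delta>0$ and $j\in M$, let $h_j$ equal $a$ on $O$, $b+\delta$ at $j$, $b$ on $M\setminus\{j\}$, and $b+2\delta$ on $T$.

Perturb every entry of $h_0$ and of the $h_j$ by less than $\iota=\delta^2/(4N)$. Require each perturbed hypothesis to be strictly smaller at $n$ than at $n'$ whenever $n<n'$ and the two are not both in $M$. These instances form a nonempty open set. Ties can occur only within $M$, so they are $m$-regular. Also $\tilde\rho^*\ge\gamma'-\iota\ge\gamma$.

Let $\bar F$ be the mean of $F$ over $M$. We show by induction that $h_0$ is never selected and that $F_n-\bar F\le2\delta$ for all $n\in M$.

Under the induction hypothesis, the entries of $F$ on $M$ differ by at most $2m\delta$, and the smallest of them is $F_{(k)}$. Thus $Z\ge k-1+me^{-2m\delta}$, and the weight of $O$ is at most $\kappa_0e^{2m\delta}$. For small $\delta$, every $h_j$ with $j\in M$ then has edge above $\gamma'+\iota$. So $h_0$ is not selected.

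Up to an error $\iota$, the edge of $h_j$ is $\delta d_j$ plus a term independent of $j$. The selected index therefore satisfies $d_j\ge1/Z-2\iota/\delta$. This gives
$$e^{-(F_j-F_{(k)})}\ge1-\delta/2\ge e^{-\delta},$$
and so $F_j-\bar F\le\delta$. Since $2\iota\le\delta/m$, the step increases $F_j-\bar F$ by at most $\delta$ and does not increase $F_n-\bar F$ for any other $n\in M$. This completes the induction.

Finally, (2) gives $\tilde\rho(f^t)\le\mu a+(1-\mu)b+2\delta\le S_m(\gamma)+\varepsilon$ for small $\delta$. ■

### B. Failure on Every Pattern

In Theorem 3 the algorithm sacrifices $k-1$ patterns and does well on the others. Our main result shows that it can do badly on all of them. Note that $R(\gamma)<\gamma$ when $2\le k<N$.

*Theorem 4:* Let $2\le k\le N-2$, $\gamma\in(-1,1)$ and $\varepsilon\in(0,1]$. There is an instance with four hypotheses such that:

(i) $\tilde\rho^*=\gamma$, and the average of two of the hypotheses equals $\gamma$ on every pattern.

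(ii) Under rule (L), under rule (C), and for all steps in $[0,1]$ with $\sum_t\alpha_t=\infty$, there is an iteration $t_1$ such that
$$|f^t_n-R(\gamma)|\le\varepsilon\qquad\text{for all }n\text{ and all }t\ge t_1 .$$

For $\varepsilon<\gamma-R(\gamma)$, these iterates are suboptimal by at least $\gamma-R(\gamma)-\varepsilon$ in the LP with *any* parameter $\nu'\in(0,1]$.

The construction realizes the loop of Section II-C. Hypothesis $h_1$ creates slack while $Z\approx N$, and $h_2$ removes it while $Z\approx k$. The optimal pair $h_3,h_4$ carries $Z$ between the two extremes. We make the balance between $h_3$ and $h_4$ unstable, so that using either one makes the base learner prefer it to the other even more. As a result, the optimal pair receives only a small share of the weight.

#### B.1 The Hypotheses

Divide the patterns into a group $O$ of size $k-1$, two single patterns $P$ and $Q$, and a group $T$ of size $r=N-k-1\ge1$. All vectors below are constant on each group. Put
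$$x=F_T-F_P,\qquad z=F_Q-F_T,\qquad\ell=x+\varphi(z),\qquad\varphi(z)=\ln\frac{r+1}{r+e^{-z}} .$$
For $z\ge0$ we have $\varphi(0)=0$, $0<\varphi'\le\frac12$ and $\varphi<1$.

If $F_O\le F_P$ and $x,z\ge0$, then $F_{(k)}=F_P$ and $Z=k+(N-k)e^{-\ell}$. The total weight of $O$ is then
$$\kappa(\ell)=\frac{k-1}{k+(N-k)e^{-\ell}} .$$
This function has positive derivative and increases from $\kappa_0=(k-1)/N$ to $\kappa_1$.

Choose $p'<p$ and $q'<q$ close to $p$ and $q$. Then choose a small $z_1\in(0,1]$, put $\ell_1=\varphi(z_1)$, and choose a large $\ell_2>\ell_1+2$. This can be done so that
$$g_1=\gamma-p'\big(\mathbf 1_O-\kappa(\ell_1)\big),\qquad g_2=\gamma+q'\big(\mathbf 1_O-\kappa(\ell_2)\big)$$
have all entries in $(-1,1)$, and so that the constant
$$R'=\frac{q'g_1+p'g_2}{p'+q'}=\gamma-\big(\kappa(\ell_2)-\kappa(\ell_1)\big)\frac{p'q'}{p'+q'}$$
is within $\varepsilon/2$ of $R(\gamma)$.

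Since $\kappa'>0$, there is a constant $D>0$, depending only on the choices so far, such that for all small $\delta>0$ and $i=1,2$,
$$|\ell-\ell_i|>D\delta\quad\Longrightarrow\quad\min\{p',q'\}\,|\kappa(\ell)-\kappa(\ell_i)|>2\delta.\tag{10}$$

Next set
$$\omega=\frac{\varepsilon z_1}{200},\qquad\sigma=(e^{-3\omega}-e^{-4\omega})e^{-\ell_2},\qquad K=\max\Big\{\frac3\sigma,\ 4D+2,\ \frac{2\ell_2}{\omega}\Big\},$$
and define a vector $v$ by
$$v_Q=1,\qquad v_T=-\frac{e^{-4\omega}}r,\qquad v_P=v_T+K,\qquad v_O=-\frac{\sigma+v_P}{k-1}.$$

The four hypotheses are
$$h_1=g_1+p'\eta\mathbf 1_Q,\qquad h_2=g_2-q'\eta\mathbf 1_Q,\qquad h_3=\gamma+\delta v,\qquad h_4=\gamma-\delta v.\tag{11}$$
Here $\delta>0$ is sufficiently small given all earlier constants, and then $\eta\in(0,\delta/2]$ is sufficiently small given $\delta$. In particular, all entries lie in $(-1,1)$. We have
$$\frac{h_3+h_4}{2}=\gamma,\qquad\frac{q'h_1+p'h_2}{p'+q'}=R'.$$

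With $\zeta=1+e^{-4\omega}/r\in(1,2)$, a unit step changes $(x,z)$ by
$$h_1:\ (0,p'\eta),\qquad h_2:\ (0,-q'\eta),\qquad h_3:\ (-K\delta,\zeta\delta),\qquad h_4:\ (K\delta,-\zeta\delta).\tag{12}$$

#### B.2 Which Hypothesis Is Selected

Let $\Omega$ be the set of states with $F_O\le F_P$, $0\le x\le\ell_2$ and $z\ge0$. Define
$$\Psi=e^{-z}-e^{-4\omega}-\sigma e^x.$$
On $\Omega$ we have $e^{-4\omega}<e^{-4\omega}+\sigma e^x\le e^{-3\omega}$. Therefore
$$|\Psi|\le1,\qquad\Psi\ge0\Rightarrow z<4\omega,\qquad\Psi\le0\Rightarrow z\ge3\omega.\tag{13}$$

*Lemma 5:* At a state in $\Omega$:

(a) if $h_1$ is selected, then $\ell\le\ell_1+D\delta$;

(b) if $h_2$ is selected, then $\ell\ge\ell_2$;

(c) if $h_3$ or $h_4$ is selected, then $\ell_1-D\delta\le\ell\le\ell_2+D\delta$. Moreover $\Psi\ge0$ in the case of $h_3$, and $\Psi\le0$ in the case of $h_4$.

*Proof:* By (4),
$$Z\langle\mathbf d,v\rangle=(k-1)v_O+v_P+e^{-x}(e^{-z}+rv_T)=e^{-x}\Psi .$$
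The four edges are thus
$$\begin{aligned}E_1&=\gamma+p'\big(\kappa(\ell_1)-\kappa(\ell)\big)+p'\eta d_Q,&\qquad E_3&=\gamma+\delta e^{-x}\Psi/Z,\\ E_2&=\gamma+q'\big(\kappa(\ell)-\kappa(\ell_2)\big)-q'\eta d_Q,&E_4&=\gamma-\delta e^{-x}\Psi/Z.\end{aligned}\tag{14}$$
We have $\max\{E_3,E_4\}\in[\gamma,\gamma+\delta]$, and both $p'\eta d_Q$ and $q'\eta d_Q$ lie in $[0,\delta]$. If $h_1$ or $h_2$ is selected, its edge is at least $\gamma$. If $h_3$ or $h_4$ is selected, then $E_1,E_2\le\gamma+\delta$. The bounds on $\ell$ now follow from (10) and the monotonicity of $\kappa$. The sign of $\Psi$ follows by comparing $E_3$ with $E_4$. ■

#### B.3 Invariants of a Run

Let $W_j$ be the sum of the steps taken with $h_j$ so far. Put $s=\sum_jW_j$ and $U=p'W_1-q'W_2$. From (11) and (12),
$$x=K\delta(W_4-W_3),\qquad\eta U=z+\frac{\zeta x}K,\qquad F_P-F_O=U-\frac xK(v_P-v_O).\tag{15}$$
Let $t_1\le\infty$ be the first iteration that selects $h_3$.

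*Lemma 6:* For arbitrary steps in $[0,1]$, the run stays in $\Omega$, with $x\le\ell_2-\varphi(2\omega)$ and $z\le2z_1$. For $t\ge t_1$, the state $F^t$ also satisfies $x\ge\ell_1-\varphi(5\omega)>0$ and $z\le6\omega$.

*Proof:* The first claim holds at $F=0$. We check that each type of step preserves the bounds on $x$ and $z$, using Lemma 5, (12), (13) and the smallness of $\delta$.

- *Step with $h_4$.* Before it, $z\ge3\omega$ and $x\le\ell_2+D\delta-\varphi(3\omega)$. After it, $x\le\ell_2-\varphi(2\omega)$ and $z>0$. It does not decrease $x$ or increase $z$.
- *Step with $h_2$.* Before it, $\varphi(z)\ge\ell_2-x\ge\varphi(2\omega)$, so $z\ge2\omega$. It leaves $x$ unchanged and lowers $z$ by at most $\delta$.
- *Step with $h_3$.* Before it, $z<4\omega$ and $x\ge\ell_1-D\delta-\varphi(4\omega)$. After it, $x\ge\ell_1-\varphi(5\omega)$ and $z\le5\omega$. It does not increase $x$ or decrease $z$. This also establishes the second claim at $t=t_1$.
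- *Step with $h_1$.* It leaves $x$ unchanged and raises $z$ by at most $\delta$. Before it, $\varphi(z)\le\ell_1+D\delta-x$. Since $x\ge0$ and $\ell_1=\varphi(z_1)$, we get $z\le2z_1$ afterwards. If $x\ge\ell_1-\varphi(5\omega)$, then $\varphi(z)\le\varphi(5\omega)+D\delta$ before the step, and $z\le6\omega$ after it.

Finally, $x,z\ge0$ and (15) give $F_P-F_O\ge\frac xK\big(\frac1\eta-2\|v\|_\infty\big)\ge0$ for small $\eta$. ■

Since the step lengths in Lemma 6 are arbitrary, the whole segment $F^{t-1}+\alpha h^t$, $\alpha\in[0,1]$, lies in $\Omega$. The next lemma uses the instability of the pair $h_3,h_4$.

*Lemma 7:* For arbitrary steps in $[0,1]$, the run starts with $h_1$, and no other hypothesis is selected while $s<z_1/(4\eta)$. After every iteration, $W_3+W_4\le\varepsilon s/16$.

*Proof:* As long as only $h_1$ has been used, $x=0$ and $z=p'\eta s$. By Lemma 5, selecting another hypothesis requires $\varphi(z)\ge\varphi(z_1)-D\delta$. This implies $z\ge z_1/2$ and hence $s\ge z_1/(4\eta)$.

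Along a step with $h_3$,
$$\frac{d\Psi}{d\alpha}=\delta\big(\sigma Ke^x-\zeta e^{-z}\big)\ge\delta,$$
and such a step starts with $\Psi\ge0$. Along a step with $h_4$ the derivative is at most $-\delta$, and the step starts with $\Psi\le0$. In both cases $|\Psi|$ grows at rate at least $\delta$. Steps with $h_1$ or $h_2$ change $\Psi$ at rate at most $2\eta$. As $|\Psi|\le1$, we conclude that
$$\delta(W_3+W_4)\le1+2\eta s .$$
If $W_3+W_4>0$, then $s\ge z_1/(4\eta)$, so $(W_3+W_4)/s\le6\eta/(\delta z_1)$. This is at most $\varepsilon/16$ for small $\eta$. ■

### C. Proof of Theorem 4

We first compute the optimum and show that the claimed estimate holds from iteration $t_1$ on. We then show that $t_1$ is finite under each step rule.

*The optimum.* Take the state in $\Omega$ with $F_O=F_P=0$, $x=\ell_1+1$ and $\Psi=0$. There $\ell\in[\ell_1+1,\ell_1+2]$. By (14), its weights give $E_3=E_4=\gamma$ and $E_1,E_2\le\gamma-2c_0$, where $c_0>0$ does not depend on $\delta$ or $\eta$ once they are small. Weak duality (3) yields $\tilde\rho^*\le\gamma$, and $(h_3+h_4)/2$ attains this value. This proves (i). Since $W_1+W_2\ge s/2$ by Lemma 7, the same weights give
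$$\tilde\rho(f^t)\le\gamma-c_0\qquad\text{for all }t.\tag{16}$$

*The outputs for $t\ge t_1$.* Lemma 6, (15) and $K\ge2\ell_2/\omega$ give $0\le U\le7\omega/\eta$. Lemma 7 gives $s\ge z_1/(4\eta)$, so $U/s\le28\omega/z_1$. We have
$$W_1h_1+W_2h_2=(W_1+W_2)R'+U\,\frac{h_1-h_2}{p'+q'}$$
and $\|h_1-h_2\|_\infty\le2(p'+q')$. Hence
$$\|f^t-R'\|_\infty\le\frac{2U}s+\frac{2(W_3+W_4)}s\le\frac{56\,\varepsilon}{200}+\frac\varepsilon8<\frac\varepsilon2 .$$
Together with $|R'-R(\gamma)|\le\varepsilon/2$, this is the estimate in (ii).

*Steps with divergent sum.* Suppose that $s_t\to\infty$ and $h_3$ is never selected. Then $x$ is nondecreasing and bounded, so it converges and $W_4$ is bounded. By (15) and Lemma 6, $U$ is bounded as well. Thus $W_1$ and $W_2$ both diverge. By Lemma 5, each of $\ell\le\ell_1+D\delta$ and $\ell\ge\ell_2>\ell_1+2$ occurs infinitely often. This is impossible, because $x$ converges and $0\le\ell-x<1$.

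*Rule (C).* By (5), (16) and $\operatorname{artanh}'\ge1$, we have $\alpha_t\ge\min\{1,c_0\}$ for $t\ge2$. The previous case applies.

*Rule (L).* Suppose that $h_3$ is never selected. We show that $\alpha_t=1$ for all $t\ge2$, which again contradicts the case of divergent sums. On $\Omega$, (2) and (6) give
$$\Lambda'(\alpha)=\mu h^t_O+(1-\mu)h^t_P-\tilde\rho(f^{t-1})+\frac{Z-k}{Z}\,\frac{d\ell}{d\alpha}.$$

- During the initial stretch of steps with $h_1$, we have $f^{t-1}=h_1$. The first three terms cancel and $d\ell/d\alpha>0$.
- For $h_2$, the first two terms sum to $\gamma+q'(\mu-\kappa(\ell_2))\ge\gamma$, and $d\ell/d\alpha\ge-\eta$. By (16), $\Lambda'\ge c_0-\eta>0$.
- For $h_4$, the first two terms sum to at least $\gamma-\delta\|v\|_\infty$, and $d\ell/d\alpha\ge(K-1)\delta>0$. By (16), $\Lambda'>0$.

All these steps therefore have length $1$. After such a step with $h_4$,
$$\ell\ge\ell_1-D\delta+(K-1)\delta>\ell_1+D\delta,$$
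and after one with $h_2$ we have $\ell\ge\ell_2-\eta>\ell_1+D\delta$. By Lemma 5(a), $h_1$ is never selected after the initial stretch. The three cases thus cover all $t\ge2$. ■

Combining Theorems 2, 3 and 4 gives the exact worst case.

*Corollary 8:* Fix $\gamma\in(-1,1)$ and any step sequence satisfying (V). Over $m$-regular instances with $\tilde\rho^*\ge\gamma$, the infimum of $\liminf_t\tilde\rho(f^t)$ is $S_m(\gamma)$. If $2\le k\le N-2$, then over all instances with $\tilde\rho^*\ge\gamma$ the infimum of $\liminf_t\rho(f^t)$ is $R(\gamma)$.

## V. EXAMPLES AND VARIANTS

### A. The Size of the Loss

Let $N=100$, $\nu=0.1$ and $k=10$. For $\gamma\le0.8$, (8) becomes
$$S(\gamma)=\frac{10\gamma-81}{91},\qquad R(\gamma)=\frac{100\gamma-81}{181}.$$

| Optimum $\gamma$ | Soft margin $S(\gamma)$ | All outputs $R(\gamma)$ |
|---|---|---|
| 0.2 | −0.868 | −0.337 |
| 0.5 | −0.835 | −0.171 |
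| 0.8 | −0.802 | −0.006 |

In the two-class reading, the last row is a sample that is separable with margin $0.8$ and on which ν-Arc eventually misclassifies every pattern. As $k\to\infty$ and $\nu\to0$, we have $S(\gamma)\to-1$ and $R(\gamma)\to(\gamma-1)/2$. The same failure therefore occurs at every margin below $1$, for suitable $N$ and $\nu$.

### B. Binary Hypotheses

The example in Theorem 3(i) has a $\pm1$-valued analogue. Let $k=\nu N$. Take one hypothesis that is $-1$ exactly on $O$, and the $N$ hypotheses that are $-1$ exactly on a cyclic interval of $k$ patterns. The first has the largest edge under uniform weights and keeps the weights uniform, so it is selected forever. Its soft margin is $-1+2/k$, whereas the average of the others equals $1-2\nu$ on every pattern.

### C. Nonnegative Offsets and Complementation

We have left the offset unconstrained, as in [4, Eq. (12)]. One may instead require $\rho\ge0$. One may also require, as [4] does in deriving its LP, that $\mathcal H$ be closed under $h\mapsto-h$. The counterexamples survive both requirements with their gaps halved.

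Replace each hypothesis $h$ by $(1+h)/2$ and then add the negatives. The mapped hypotheses are strictly positive, so the negatives are never selected and the constraint on $\rho$ is never active. The weights (4) do not change when a constant is added to $F$. A run on the new instance is therefore a run on the old one with all steps halved.

The proofs above cover such runs. Under (C), the steps remain bounded below. Under (L), the maximization of (6) is now over $[0,\frac12]$, and $K\ge4D+2$ ensures that half a step with $h_4$ still gives $\ell>\ell_1+D\delta$. In Theorem 4, all outputs then end up within $\varepsilon/2$ of $(1+R(\gamma))/2$, while the constant $(1+\gamma)/2$ is available. The negative outputs of Section V-A and the sharpness in Corollary 8 are claimed only for the setting of Section II.

## VI. CONCLUSION

Passing slack-corrected margins to Arc-GV does not in general solve the soft margin or one-class LP. The offset is optimal for the current combination, but it lets the normalization of the pattern weights vary between $k$ and $N$. An exact base learner can then be led to a combination that is worse than the optimum on every pattern. The barrier algorithm of [4] chooses its offset to keep the sum of the weights fixed, and our results supply a concrete reason for that design.

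For vanishing steps with divergent sum, the worst case is given exactly by (8). For line search and the closed-form step we have proved that losses of this size occur. We have not proved matching guarantees for these two rules, and their worst case may be larger.

## APPENDIX

### I. Notation

| Symbol | Meaning |
|---|---|
| $N$, $J$ | numbers of patterns and hypotheses |
| $\nu$, $k$, $\mu$ | quantile parameter, rank of the offset, and $(k-1)/(\nu N)$ |
| $F^t$, $f^t$ | unnormalized and normalized combination |
| $\alpha_t$, $s_t$ | step and sum of steps |
| $\rho$, $\tilde\rho$, $\tilde\rho^*$ | offset, soft margin and optimal soft margin |
| $\mathbf d$, $Z$ | pattern weights and their normalization |
| $m$ | bound on the number of tied patterns |
| $S_m$, $R_m$ | bounds (8) on the soft margin and the offset |

### II. Proof of Lemma 1

Since $\kappa_0\le\kappa_1$, we have $B(\theta)\le\gamma$.

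Suppose first that $a\le b$. Put $u=b-a$ and $E=\kappa_0a+(1-\kappa_0)b$. Then $E\ge\gamma-\lambda$ and
$$\theta a+(1-\theta)b=E-(\theta-\kappa_0)u .$$
This proves the claim if $\theta\le\kappa_0$, so let $\theta>\kappa_0$. The constraints $a\ge-1$ and $b\le1$ give
$$u\le\min\Big\{\frac{1+E}{1-\kappa_0},\ \frac{1-E}{\kappa_0}\Big\}.$$

If $E\ge\gamma$, then $u\le p+(E-\gamma)/(1-\kappa_0)$, and
$$E-(\theta-\kappa_0)u\ge\gamma-(\theta-\kappa_0)p+(E-\gamma)\frac{1-\theta}{1-\kappa_0}\ge B(\theta).$$

If $E<\gamma$, then $u\le p+\lambda/\kappa_0$. Using $\kappa_0\ge1/N$, we get
$$E-(\theta-\kappa_0)u\ge\gamma-(\theta-\kappa_0)p-\frac{\theta\lambda}{\kappa_0}\ge B(\theta)-N\lambda .$$

For $a>b$, exchange $a$ and $b$ and replace $(\theta,\kappa_0,p)$ by $(1-\theta,\,1-\kappa_1,\,q)$. The same argument applies because $1-\kappa_1=1/k\ge1/N$. ■
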